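# POLYNOMIAL-TIME CANONICAL POLYADIC DECOMPOSITION OF RANDOM LOW-RANK TENSORS FROM ANY CONNECTED PATTERN OF (1+ε)(I+J) FIBERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fiber sampling method for the Canonical Polyadic Decomposition (CPD) of an incomplete $I\times J\times K$ tensor draws its equations from fully observed $2\times2\times K$ subtensors. A sparse pattern may contain none. We show that random low-rank tensors do not need them. Let the data be exact and let the factor matrix in the fiber mode have full column rank $R$. Let the rows of the other two factor matrices be drawn independently from two arbitrary bounded distributions and perturbed by Gaussians of size $\rho$. For fixed $\varepsilon>0$, if $I$ and $J$ exceed a polynomial in $R$, $1/\rho$ and $\log(I+J)$, then any given connected pattern of $(1+\varepsilon)(I+J)$ fibers yields the CPD in polynomial time, with high probability. Even rank one requires a connected pattern, and hence $I+J-1$ fibers. We also treat fixed $I\times\cdots\times I\times K$ tensors of any fixed order, with rank at most a small power of $I$ and with the same full column rank assumption. If the other factor matrices are quantitatively nondegenerate and have no zero entries, then polynomial-time recovery from uniformly random fibers sets in at the coupon collector threshold $I\log I$.

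**Key words.** tensors, polyadic decomposition, missing fibers, sample complexity, method of moments.

**AMS subject classifications.** 15A69, 15A83, 68Q87

## 1. Introduction

In chemometrics and NMR spectroscopy, data are often missing by whole fibers [20, 23]. Sørensen and De Lathauer [21] developed an algebraic approach to this situation. Suppose that the factor matrix $\mathbf C$ in the fiber mode has full column rank $R$. Once $\mathbf C$ is known, the CPD splits into $R$ rank-1 completion problems. These only require the bipartite graph of observed fibers to be connected [10], for which $I+J-1$ fibers can be enough. To find $\mathbf C$, however, the algorithm of [21] needs at least $\binom R2$ fully observed $2\times2\times K$ subtensors, that is, four-cycles of the graph. We ask how many fibers an efficient method needs, beyond those needed in rank one, when the pattern cannot be chosen.

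Earlier polynomial-time methods with a nearly linear number of samples rely on a designed pattern [12, 18, 26] or on side information [25]. One may instead complete each slice separately. For matrix slices this takes at least $R(I+J-R)$ fibers. For randomly sampled slices of order $N\ge3$ and side $I$, the standard polynomial-time guarantees require about $I^{N/2}$ samples (see [17, 18]), which is conjectured to be necessary in the presence of noise [2]. Generic tensors of fixed rank are determined by $(1+o(1))I\log I$ random entries [11], but that result comes without an efficient algorithm. Rank one is an exception, because there the problem is linear in the logarithms and signs [8, 9, 13].

Our main result (Theorem 3.5 and Corollary 3.6) is that a surplus of $\varepsilon(I+J)$ fibers is enough, wherever they lie. It holds for exact data and generic factor matrices $\mathbf A,\mathbf B$ under three assumptions. The matrices satisfy a quantitative nondegeneracy condition, their rows are in random order relative to the pattern, and $I,J$ exceed a polynomial in $R$ and the nondegeneracy parameter. Gaussian factors, as used in the experiments of [21], are a special case. The number of fibers does not involve $R$ and is optimal up to the factor $1+\varepsilon$.

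Our second result (Theorem 3.7) concerns a fixed nondegenerate tensor of order $N+1$ with nonzero entries in the first $N$ factor matrices and rank at most a small power of $I$. Uniformly random fibers give its CPD in polynomial time as soon as their number passes $I\log I$, below which some index is never sampled.

The method replaces cycles by small trees. Two disjoint continuations of a path are conditionally independent, so averaging over many trees yields the equations that a closing fiber would have supplied. A convex program extracts an approximation of $\mathbf C$ from these equations. Long cycles then remove the error, since they give exact linear relations among logarithms. The use of conditionally independent views is borrowed from latent variable models [1], and the lifting of squared moduli from the analytical constant modulus algorithm [24]. The EigenValue Decomposition (EVD) step follows [6, 16], and the final reduction to rank one is that of [21].

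Section 2 collects the prerequisites. Section 3 states two sufficient conditions for the recovery of $\mathbf C$ and derives the main results from them. Section 4 develops the algorithm and proves the two conditions.

**Notation.** Throughout, $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and over $\mathbb R$ "Hermitian" means symmetric. Conjugate, transpose, conjugate transpose and pseudoinverse are written $\mathbf A^*,\mathbf A^T,\mathbf A^H,\mathbf A^\dagger$. The Kronecker, Hadamard and outer products are $\otimes$, $*$ and $\circ$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For a square matrix $\mathbf Z$ we put $\mathbf Z[\mathbf x]=\mathbf x^T\mathbf Z\mathbf x^*$.

## 2. Algebraic and probabilistic prerequisites

### 2.1. CPD with missing fibers

Let $N,R\ge2$ and

$$\mathcal X=\sum_{r=1}^R\mathbf a^{(1)}_r\circ\cdots\circ\mathbf a^{(N)}_r\circ\mathbf c_r\in\mathbb F^{I_1\times\cdots\times I_N\times K},\tag{2.1}$$

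with factor matrices $\mathbf A^{(1)},\dots,\mathbf A^{(N)},\mathbf C$. *We always assume that $\mathbf C$ has full column rank.* For $N=2$ we write $\mathbf A,\mathbf B,I,J$. Put $n=\sum_mI_m$ and $I_{\min}=\min_mI_m$.

We regard the index sets of the first $N$ modes as disjoint. The factor row at index $v$ is the vector $\boldsymbol\alpha_v\in\mathbb F^R$. A *position* $e=\{v_1,\dots,v_N\}$ has one index in each mode, and its fiber is

$$\mathbf x_e=\mathbf C\boldsymbol\phi_e,\qquad \boldsymbol\phi_e=\boldsymbol\alpha_{v_1}*\cdots*\boldsymbol\alpha_{v_N}.$$

A *pattern* $\Omega$ is a set of $F$ positions. Stacking its fibers gives $\mathbf Y=\boldsymbol\Phi\mathbf C^T$. The *degree* of an index is the number of positions of $\Omega$ that contain it.

Let $L(\Omega)\subseteq\mathbb R^\Omega$ be the space of vectors of the form $(\sum_{v\in e}z_v)_{e\in\Omega}$, and let $\nu(\Omega)=F-\dim L(\Omega)$. For $N=2$, the pattern is a simple bipartite graph and $\nu$ is its cycle rank: edges minus vertices plus components.

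We count operations on real numbers, including square roots, logarithms and random draws, and we charge $O(p^3)$ for an EVD or SVD of size $p$. An algorithm *recovers* a factor matrix if, for any requested $b$, it returns its columns, up to order and scaling, with relative error $2^{-b}$. *Polynomial time* means polynomial in $n,F,K,b$. For the completion step it also allows polynomial dependence on $\log(1/a_{\min})$, where $a_{\min}$ is the least modulus of an entry of the $\mathbf A^{(m)}$. The numerical parameters in our hypotheses are given to the algorithm.

### 2.2. Rank-1 completion

Let $\mathbf 1_e\in\mathbb Z^n$ be the incidence vector of $e$. We call $\Omega$ *connected* if the lattice generated by $\{\mathbf 1_e:e\in\Omega\}$ contains $\mathbf 1_f$ for every position $f$. For $N=2$ this is graph connectivity. It is then necessary for recovery, since otherwise one term can be rescaled on one component without changing the data [10, 21].

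If $\mathbf 1_f=\sum_em_e\mathbf 1_e$, then every rank-1 tensor without zero entries satisfies

$$t_f=\prod_{e\in\Omega}t_e^{m_e};\tag{2.2}$$

see [13]. Integers $m_e$ of polynomial bit length can be found in polynomial time [14], so (2.2) loses only polynomially many bits. Thus, for a connected pattern and $a_{\min}>0$, it suffices to compute $\mathbf C$ and $\boldsymbol\Phi$ to arbitrary precision.

### 2.3. Regular factor matrices

**Definition 2.1.** A matrix $\mathbf A\in\mathbb F^{I\times R}$ with rows $\boldsymbol\alpha_i$ is *$(\kappa,\theta)$-regular* if its entries have modulus at most $1$, each column has at least $\theta I$ entries of modulus at least $1/\kappa$, and

$$\frac1I\sum_{i=1}^I\big|\mathbf Z[\boldsymbol\alpha_i]\big|^2\ge\kappa^{-2}\|\mathbf Z\|_F^2\quad\text{for all Hermitian }\mathbf Z\in\mathbb F^{R\times R}.\tag{2.3}$$

Condition (2.3) says that the pairwise products of the columns are robustly linearly independent. Over $\mathbb C$ it extends to all $\mathbf Z$, by writing $\mathbf Z=\mathbf Z_1+\mathrm i\mathbf Z_2$ with Hermitian $\mathbf Z_1,\mathbf Z_2$. Column scalings can be absorbed in $\mathbf C$.

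**Lemma 2.2.** *Let $\mathbf A$ be $(\kappa,\theta)$-regular. Put $\boldsymbol\Gamma=\frac1I\sum_i\boldsymbol\alpha_i\boldsymbol\alpha_i^H$ and $\tau=1/(\kappa\sqrt{8R})$. For each $r$:*

*(a) $\Gamma_{rr}\ge\lambda_{\min}(\boldsymbol\Gamma)\ge1/(R\kappa^2)$.*

*(b) There is a real function $w_r$ with $\frac1I\sum_iw_r(\boldsymbol\alpha_i)^2\le\kappa^2$ such that $\frac1I\sum_iw_r(\boldsymbol\alpha_i)a_{is}a_{it}^*$ equals $1$ if $s=t=r$ and $0$ otherwise.*

*(c) The set $\mathcal S_r=\{i:|a_{ir}|\ge\tau\}$ has at least $\theta I$ elements. Consider on $\mathcal S_r$ the functions $a_{is}/a_{ir}$, $s\ne r$, together with their conjugates if $\mathbb F=\mathbb C$. Under the uniform distribution, their covariance matrix has least eigenvalue at least $1/(4\kappa^2)$.*

*Proof.* (a) For a unit vector $\boldsymbol\xi$ we have $|\boldsymbol\xi^T\boldsymbol\alpha_i|^2\ge|\boldsymbol\xi^T\boldsymbol\alpha_i|^4/R$. Apply (2.3) to $\boldsymbol\xi\boldsymbol\xi^H$.

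(b) Equip the real functions $\mathbf Z[\cdot]$, with $\mathbf Z$ Hermitian, with the mean square norm over the rows. By (2.3), the functional $\mathbf Z[\cdot]\mapsto z_{rr}$ has norm at most $\kappa$. Let $w_r$ represent it.

(c) The size bound follows from $\tau\le1/\kappa$. Let $f$ be a linear combination of the constant $1$ and the listed functions, with a coefficient vector of norm $z$. Then $|a_{ir}|^2f(i)=\mathbf Z[\boldsymbol\alpha_i]$, where $\mathbf Z$ is supported on row and column $r$, is symmetric if $\mathbb F=\mathbb R$, and satisfies $\|\mathbf Z\|_F^2\ge z^2/2$. For $i\notin\mathcal S_r$ we have $|\mathbf Z[\boldsymbol\alpha_i]|\le\tau\sqrt{2R}\,z=z/(2\kappa)$. Hence

$$\frac1{|\mathcal S_r|}\sum_{i\in\mathcal S_r}|f(i)|^2\ge\frac1I\sum_{i\in\mathcal S_r}|\mathbf Z[\boldsymbol\alpha_i]|^2\ge\frac{z^2}{2\kappa^2}-\frac{z^2}{4\kappa^2}.$$

Now choose the constant so that $f$ has mean zero. ∎

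A small random perturbation, in the manner of smoothed analysis [3], makes any tall bounded matrix regular.

**Lemma 2.3.** *Let $\mathbf A=\bar{\mathbf A}+\rho\mathbf N$, where $\bar{\mathbf A}$ is fixed, $|\bar a_{ir}|\le1$, $0<\rho\le1$, and $\mathbf N$ has independent standard Gaussian entries over $\mathbb F$. Let $I\ge3$ and $0<\eta<1$. With probability $1-O(R^4/(\rho^8\eta I))$, the matrix $\mathbf A/(4\sqrt{\log I})$ is $(\kappa,1-\eta)$-regular with $\kappa=32\log I/(\eta\rho^2)$.*

*Proof.* The centered quadratic part of $\mathbf Z[\boldsymbol\alpha_i]$ in the Gaussian variables is uncorrelated with the remaining terms and has variance at least $\rho^4\|\mathbf Z\|_F^2$. So the left side of (2.3) has at least this expectation. In the standard orthonormal basis of the Hermitian matrices, this quadratic form has at most $R^4$ coefficients, each of variance $O(1/I)$. By Chebyshev's inequality it dominates $\rho^4\|\mathbf Z\|_F^2/2$ with the stated probability.

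An entry has modulus below $\eta\rho/2$ with probability at most $\eta/2$. So some column has more than $\eta I$ such entries with probability at most $2R/(\eta I)$. Finally, some entry exceeds $4\sqrt{\log I}$ in modulus with probability $O(R/I)$. Rescaling gives the claim. ∎

### 2.4. Rows in random order

The rows are *in random order* if the pattern is fixed and the $\mathbf A^{(m)}$ arise from fixed matrices by independent, uniformly random row permutations. Factor matrices with independent, identically distributed rows are of this kind, conditionally on their multisets of rows.

**Lemma 2.4.** *Let $\Omega$ be a pattern with at most $F$ positions and degrees at most $\Delta$ in a grid with sides $J_1,\dots,J_N\ge2$. Let $f$ be a real function on the grid with $|f|\le1$. Let $\sigma^2$ be the mean square of the function obtained by centering $f$ in each of its $N$ variables. Permute each mode independently and uniformly, and let $\mathbf f\in\mathbb R^\Omega$ be the restriction of the permuted function. For a fixed orthogonal projector $\mathbf P$, the variable $X=\|\mathbf P\mathbf f\|^2$ satisfies*

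$$\operatorname{Var}X\le64N\Delta F,\qquad \mathbb EX\ge\sigma^2\Big(\operatorname{rank}\mathbf P-F\sum_m1/J_m\Big).$$

*Proof.* The spectral gap for random transpositions [7] gives

$$\operatorname{Var}X\le\frac1{2J}\sum_{i<j}\mathbb E(X^{ij}-X)^2$$

for any function $X$ of a uniform permutation of $J$ objects, where $X^{ij}$ is its value after exchanging $i$ and $j$. For independent permutations the right sides add.

An exchange alters $\mathbf f$ by at most $2$ in each entry of the set $E$ of positions containing $i$ or $j$, and $|E|\le2\Delta$. Hence

$$(X^{ij}-X)^2\le\Big(4\sum_{e\in E}(|(\mathbf{Pf})_e|+1)\Big)^2\le64\Delta\sum_{e\in E}((\mathbf{Pf})_e^2+1).$$

Summing over $i<j$ in mode $m$ gives at most $128\Delta J_mF$. This proves the variance bound.

On the full grid, the second moment matrix of the permuted function commutes with the product of the symmetric groups. The functions on the grid split into $2^N$ inequivalent irreducible representations, according to whether they are constant or centered in each variable. The matrix acts on each of them by a nonnegative scalar. Let $\mathbf P_0$ project onto the fully centered one. Taking traces shows that its scalar is $\sigma^2\prod_mJ_m/(J_m-1)\ge\sigma^2$. Thus $\mathbb EX\ge\sigma^2\operatorname{tr}(\mathbf P\,\mathbf P_0|_{\Omega\times\Omega})$. The matrix $\mathbf I-\mathbf P_0$ is positive semidefinite with diagonal entries at most $\sum_m1/J_m$, and the second bound follows. ∎

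## 3. Recovery from sparse fiber patterns

### 3.1. Sufficient conditions for the recovery of one factor matrix

The following configurations take over the role of the $2\times2\times K$ subtensors.

**Definition 3.1.** Let $k\ge2$ and $1\le l\le k$. A *probe of shape $(k,l)$* consists of a set $V_0$ of indices, called *anchors*, and two lists $(e_1,\dots,e_k;f_1,\dots,f_l)$ and $(e'_1,\dots,e'_k;f'_1,\dots,f'_l)$ of observed positions, such that:

- (P1) Corresponding positions of the two lists contain the same anchors. The sets $e_j\cap V_0$ are nonempty and partition $V_0$, and the same holds for the sets $f_j\cap V_0$.
- (P2) No nonempty proper subset of $V_0$ is a union of blocks in both partitions.
- (P3) An index outside $V_0$ occurs at most once in the two lists together.

Probes are *disjoint* if they share no index. We use three kinds.

- A *cycle* ($N=2$). All vertices are anchors, the edges are alternately $e_j$ and $f_j$, and the two lists coincide.
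- A *forked path* ($N=2$). This is a path with at least one edge, together with two further edges at each end that lead to four distinct new vertices. The anchors are the vertices of the path. Each list extends the path by its own edge at each end and takes the edges alternately as $e_j$ and $f_j$.
- A *star* (any $N$). Here $V_0=f_1=f_1'$ is a position. The positions $e_m,e_m'$ contain its index in mode $m$, and all their other indices are new and distinct. The shape is $(N,1)$.

**Proposition 3.2.** *For all $N,k\ge2$ there is a constant $c$ with the following property. Let the $\mathbf A^{(m)}$ be $(\kappa,\theta)$-regular with rows in random order. Let $Q\ge\max(R,\kappa)$, let $M\ge Q^c$ be an integer, and suppose that $I_{\min}\ge M^3$. Suppose that we are given a subpattern $\Omega_0\subseteq\Omega$ of $F_0$ positions such that*

$$\begin{cases}\Omega_0\text{ contains }M\text{ given disjoint probes of a common shape }(k,l),\\ \text{all degrees in }\Omega_0\text{ are at most }F_0/M,\\ \nu(\Omega_0)\ge(1-\theta^N+1/Q)F_0.\end{cases}\tag{3.1}$$

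*Then, with probability at least $1-1/Q$, the matrices $\mathbf C$ and $\boldsymbol\Phi$ are recovered in polynomial time.*

Patterns dominated by a few indices are covered by a second condition. "Generic" means outside a proper algebraic subset that depends only on $I,J,R$. In particular, generic matrices have no zero entries.

**Proposition 3.3.** *Let $N=2$, $\ell\ge2$ and $M\ge2R^{\lceil\ell/2\rceil}$. Suppose that we are given $M$ internally disjoint paths of length $\ell$ in $\Omega$ from a vertex $u$ to a vertex $v$, where $u=v$ is allowed. For generic $\mathbf A,\mathbf B$, the matrices $\mathbf C$ and $\boldsymbol\Phi$ are recovered in polynomial time with probability one.*

Both propositions are proved in Section 4.

### 3.2. Recovery of the overall CPD from an arbitrary pattern

Every graph with a linear surplus of edges has one of the two structures.

**Lemma 3.4.** *Let $0<\varepsilon\le1$ and $\ell_0=\lceil32/\varepsilon\rceil$. There is a constant $c'=c'(\varepsilon)$ such that the following holds for $M\ge2$ and $n\ge M^{c'}$. In any simple bipartite graph with $n$ vertices and at least $(1+\varepsilon)n$ edges, one can find in polynomial time either*

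*(a) a subgraph $\Omega_0$ with $F_0$ edges, degrees at most $F_0/M$ and $\nu(\Omega_0)\ge\varepsilon F_0/4$, together with $M$ disjoint probes in it of a common shape $(k,l)$ with $k\le\ell_0$; or*

*(b) $M$ internally disjoint paths with common, possibly equal, ends and a common length $\ell$, where $2\le\ell\le\ell_0$.*

*Proof.* Keep exactly $\lceil(1+\varepsilon)n\rceil\le2n$ edges. Put $D=\lceil4\ell_0^3M/\varepsilon\rceil$ and call a vertex *heavy* if its degree exceeds $n/D$. There are at most $4D$ heavy vertices. Let $\Omega_0$ be the subgraph induced by the other vertices.

**Case $\nu(\Omega_0)\ge\varepsilon n/2$.** Here $\varepsilon n/2\le F_0\le2n$, which gives the degree and cycle rank bounds in (a).

We claim that any subgraph of cycle rank at least $\varepsilon n/4$ contains a probe with at most $\ell_0$ vertices. Such a graph has a nonempty vertex set $V$ with $\nu\ge\varepsilon|V|/4$. This property is preserved by each of the following operations:

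- passing to a suitable component;
- deleting a vertex of degree at most one;
- in a graph with a vertex of degree at least three, deleting a string of at least $4/\varepsilon$ consecutive vertices of degree two, which lowers $\nu$ by at most one.

Apply them as long as possible. If the result is a cycle, its length is at most $4/\varepsilon$. Otherwise, start at a vertex $v$ of degree at least three and follow fewer than $4/\varepsilon$ vertices of degree two to a vertex $v'$ of degree at least three. If $v'=v$, we have a cycle. If not, take two further edges at each of $v,v'$. The resulting subgraph is a forked path or contains a cycle. It has at most $4/\varepsilon+6\le\ell_0$ vertices, which proves the claim.

Choose such a probe, delete all edges at its vertices, and repeat. Each round lowers $\nu$ by at most $\ell_0n/D$. We obtain at least $\varepsilon D/(4\ell_0)\ge\ell_0^2M$ disjoint probes, and $M$ of them have a common shape.

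**Case $\nu(\Omega_0)<\varepsilon n/2$.** If $\Omega_0$ has $t$ components, then $F_0<n-t+\varepsilon n/2$. Mark the edges with exactly one heavy end. For large $c'$, their number is at least $t+\varepsilon n/2-16D^2\ge t+\varepsilon n/4$.

If $p$ marked edges are attached to a component, then $\lfloor p/2\rfloor$ disjoint pairs of them can be joined by edge-disjoint paths in a spanning tree. Indeed, work from the leaves to the root, pair the marks that meet at a vertex, and pass at most one mark upwards. This gives at least $\varepsilon n/8$ edge-disjoint paths with heavy ends and no heavy interior vertex. As there are at most $2n$ edges, at least $\varepsilon n/16$ of the paths have length at most $\ell_0$. For large $c'$, at least

$$\frac{\varepsilon n}{256D^2\ell_0}\ge(\ell_0^2M)^{\ell_0}$$

of these have the same ends and the same length.

Take a maximal internally disjoint subfamily. If it has fewer than $M$ members, then its fewer than $\ell_0M$ interior vertices meet all the paths. A fraction at least $1/(\ell_0^2M)$ of the paths therefore visit one interior vertex at the same step. Keep these paths, cut them off at that vertex, and repeat. The length decreases in every round, so at least two paths always remain. The length cannot reach one, because the paths are edge-disjoint and the graph is simple. Hence the process ends in (b). ∎

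Combining the lemma with the two propositions gives the main result.

**Theorem 3.5.** *For every $0<\varepsilon\le1$ there is a constant $c$ with the following property. Consider (2.1) with $N=2$, and let $Q\ge\max(R,\kappa)$. Suppose that*

$$\begin{cases}\mathbf C\text{ has full column rank},\\ \mathbf A,\mathbf B\text{ are generic and }(\kappa,1-\varepsilon/16)\text{-regular, with rows in random order},\\ \min(I,J)\ge Q^c.\end{cases}$$

*Then, for every fixed connected pattern with*

$$F\ge(1+\varepsilon)(I+J),$$

*Algorithm 1 recovers $\mathbf A,\mathbf B,\mathbf C$ in polynomial time with probability at least $1-1/Q$.*

*Proof.* By enlarging $c$, we may assume that $Q\ge8/\varepsilon$. Let $M=\lceil Q^{c_1}\rceil$, where $c_1$ is at least $\ell_0+1$ and at least the constants of Proposition 3.2 for $N=2$ and all $k\le\ell_0$. Choose $c$ so that $Q^c\ge M^{\max(3,c')}$, and apply Lemma 3.4.

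In case (a), condition (3.1) holds, since $1-\theta^2+1/Q\le\varepsilon/4$ for $\theta=1-\varepsilon/16$. In case (b), Proposition 3.3 applies. In either case we obtain $\mathbf C$ and $\boldsymbol\Phi$, and (2.2) gives $\mathbf A$ and $\mathbf B$. ∎

**Corollary 3.6.** *Let $0<\varepsilon,\rho\le1$ and $0<\delta\le1/2$. Let the rows of $\mathbf A$ be independent copies of $\bar{\boldsymbol\alpha}+\rho\mathbf n$, where $\bar{\boldsymbol\alpha}$ has any distribution with entries bounded by $1$ and $\mathbf n$ is an independent standard Gaussian vector. Let $\mathbf B$ be generated independently in the same way, possibly from another distribution. Let $\mathbf C$ have full column rank. For a suitable $c=c(\varepsilon)$, suppose that*

$$\min(I,J)\ge\Big(\frac{R\log(I+J)}{\rho\delta}\Big)^{c}.$$

*Then every fixed connected pattern with at least $(1+\varepsilon)(I+J)$ fibers yields the CPD in polynomial time with probability at least $1-\delta$.*

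*Proof.* Apply Lemma 2.3 with $\eta=\varepsilon/16$, conditionally on the unperturbed rows. With probability at least $1-\delta/2$, both matrices are regular after scaling, with $\kappa=512\log(I+J)/(\varepsilon\rho^2)$. They are generic almost surely. Condition on their multisets of rows and apply Theorem 3.5 with $Q=\max(R,\kappa,2/\delta)$. ∎

The algorithm does not know the two distributions, and the entries within a row may be dependent. The choice $\bar{\boldsymbol\alpha}=\mathbf 0$, $\rho=1$ gives Gaussian factors.

### 3.3. Randomly missing fibers in tensors of any order

When the pattern is random, the tensor can be fixed and genericity is not needed.

**Theorem 3.7.** *For every $N\ge2$ there is a constant $c>0$ with the following property. Fix $\theta>0$ and let $I_1=\dots=I_N=I\to\infty$. Let the $\mathbf A^{(m)}$ be any $(\kappa,\theta)$-regular matrices without zero entries, with $\max(R,\kappa)\le I^c$. Let $\mathbf C$ have full column rank. Observe the fibers at $I(\log I+\omega)$ independent, uniformly random positions.*

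*(a) If $\omega\to+\infty$, then with probability tending to one the CPD is recovered in polynomial time.*

*(b) If $\omega\to-\infty$, then with probability tending to one the data do not depend on some row of $\mathbf A^{(1)}$.*

*Proof.* Part (b) is the coupon collector theorem. For (a), first rename the indices by independent uniform permutations. The renamed pattern has the same distribution as before and is independent of the permutations. Conditionally on it, the rows are in random order. It remains to verify (3.1) and connectedness.

**Condition (3.1).** Let $c_0$ be the constant of Proposition 3.2 for $k=N$. Put $c=1/(4c_0)$, $Q=I^c$ and $M=\lceil I^{1/4}\rceil$. Let $\Omega_0$ consist of the first $\lfloor I\log I\rfloor$ draws. With probability tending to one, $F_0\ge\frac12I\log I$, all degrees are at most $I^{1/2}$, and any two indices lie in at most two common positions. For the last statement, the expected number of triples of draws sharing two indices is $O(\log^3I/I)$. Since $\dim L(\Omega_0)\le NI=o(F_0)$, the last two conditions in (3.1) hold.

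Suppose that fewer than $M$ disjoint stars have been chosen. Deleting the positions that meet them removes $O(MI^{1/2})=o(I)$ positions. Next, repeatedly delete indices of degree below $F_0/(2n)$, together with their positions. A nonempty pattern remains, and its minimum degree tends to infinity. Take any of its positions as $f_1$ and choose $e_m,e_m'$ greedily. This succeeds because each index already used excludes at most two candidates. Thus $M$ disjoint stars can be found.

**Connectedness.** We follow the growth of the lattice $\Lambda$ generated by the draws; compare the subspace argument in [8]. Its covolume is always at least $1$. A draw that raises the rank multiplies the covolume by at most $\sqrt N$, and any other enlargement divides it by at least $2$. Hence $\Lambda$ grows at most $n+\frac n2\log_2N$ times. After an expected $O(I)$ draws, at most a fraction $1/(4N^2)$ of all positions therefore lie outside $\Lambda$.

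By Markov's inequality, there is then a position $e$ in $\Lambda$ such that each of the $N$ grid lines through $e$ has at most $I/(2N)$ positions outside $\Lambda$. Call an index *linked* if substituting it into $e$ gives a position in the current lattice. At most $I/2$ indices are unlinked, and the pattern is connected once all are linked.

A draw with exactly one unlinked index links that index. When $u$ indices are unlinked, such a draw has probability at least $(u/I)(1-u/I)$. The remaining waiting time is thus dominated by a sum of independent geometric variables, with mean

$$\sum_{1\le u\le I/2}\Big(\frac Iu+\frac I{I-u}\Big)\le I\log I+O(I)$$

and variance $O(I^2)$. The inequalities of Markov and Chebyshev, applied to the two phases, complete the proof. ∎

### 3.4. Illustrations

*Three fibers per row and column.* Let $I=J$ and let $\Omega$ be a connected 3-regular bipartite graph without four-cycles. The method of [21] has no equations here, and for $R>3$ no generic slice can be completed on its own. Corollary 3.6 applies with $\varepsilon=1/2$ and allows $R$ to grow as a power of $I$.

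*Random fibers.* Split the $N$ sampled modes into two groups in any way. Among $F$ random positions, the expected number of complete $2\times2$ subarrays is $O(F^4/I^{2N})$. To collect $\binom R2$ of them, $F$ must be at least of order $I^{N/2}\sqrt R$. Theorem 3.7 uses $(1+o(1))I\log I$ fibers.

## 4. An algorithm for sparse fiber patterns

Sections 4.1–4.4 prove Proposition 3.2. We write $x\lesssim y$ if $x\le Q^ay$ for an exponent $a$ that depends only on $N$ and $k$. The constant $c$ is chosen last, so that every quantity $\lesssim M^{-1/8}$ is below any inverse power of $Q$ that we need. There are fewer than ten probabilistic estimates. Each is taken with failure probability at most $1/(10Q)$, which affects only the exponents $a$. Note that (3.1) implies $\theta\ge\theta^N\ge1/Q$.

We twice use the following fact. The least eigenvalue of a Hadamard product of positive semidefinite matrices is at least the product of their least eigenvalues, because it is a principal submatrix of their Kronecker product.

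### 4.1. Step 1: Find a well-conditioned basis

Let $\mathbf Y_0=\boldsymbol\Phi_0\mathbf C^T$ hold the fibers in $\Omega_0$. The expectation of $\boldsymbol\Phi_0^T\boldsymbol\Phi_0^*/F_0$ is $\boldsymbol\Gamma^{(1)}*\cdots*\boldsymbol\Gamma^{(N)}$, whose least eigenvalue is $\gtrsim1$ by Lemma 2.2(a). Apply Lemma 2.4 with $\mathbf P=\mathbf I$ to multiples of $f(e)=|\boldsymbol\xi^T\boldsymbol\phi_e|$, for the $O(R^2)$ vectors $\boldsymbol\xi$ needed for polarization. By Chebyshev's inequality, the matrix deviates from its expectation by $\lesssim M^{-1/2}$. In particular, $\mathbf Y_0$ has rank $R$.

Compute a basis $\mathbf U$ of its range with $\mathbf U^H\mathbf U=F_0\mathbf I$. Then $\boldsymbol\Phi_0=\mathbf U\mathbf G$ for an unknown matrix $\mathbf G=[\mathbf g_1,\dots,\mathbf g_R]$ with $\mathbf G^H\mathbf G=\boldsymbol\Phi_0^H\boldsymbol\Phi_0/F_0$. Put $\mathbf V=\mathbf U^H\mathbf Y_0/F_0$, and $\mathbf y_e^T=\mathbf x_e^T\mathbf V^\dagger$ for $e\in\Omega$. Then

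$$\mathbf C^T=\mathbf G^{-1}\mathbf V,\qquad\boldsymbol\phi_e=\mathbf G^T\mathbf y_e,\tag{4.1}$$

and $\|\mathbf g_r\|\le1$, $\|\mathbf G^{-1}\|\lesssim1$, $\|\mathbf y_e\|\lesssim1$. It remains to find the directions of the $\mathbf g_r$.

### 4.2. Step 2: From probes to a subspace

We approximate the orthogonal projector $\boldsymbol\Pi$ onto

$$W=\operatorname{span}\{\mathbf g_1^{\otimes k},\dots,\mathbf g_R^{\otimes k}\}.$$

Let $\mathbf T$ and $\mathbf S$ be Hermitian of sizes $R^k$ and $R^l$. For each probe $p$, define

$$d_p(\mathbf T,\mathbf S)=\mathbf T[\mathbf y_{e_1}\otimes\cdots\otimes\mathbf y_{e_k}]-\mathbf S[\mathbf y_{f_1}\otimes\cdots\otimes\mathbf y_{f_l}].$$

Define $d'_p$ in the same way from the second list. The real quadratic form

$$\widehat H=\frac1M\sum_pd_p\,d'_p$$

can be computed from the data.

For the analysis, write $\mathbf T=\mathbf G^{\otimes k}\mathbf T^\circ(\mathbf G^{\otimes k})^H$ and $\mathbf S=\mathbf G^{\otimes l}\mathbf S^\circ(\mathbf G^{\otimes l})^H$. In the coordinates $(\mathbf T^\circ,\mathbf S^\circ)$, the formula for $d_p$ has $\boldsymbol\phi_e$ in place of $\mathbf y_e$ and does not involve $\mathbf G$. All expectations below are taken with $\mathbf T^\circ,\mathbf S^\circ$ fixed.

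The probes use at most $4kM$ indices in each mode. Their rows can be coupled with rows drawn independently with replacement, with failure probability at most $N(4kM)^2/I_{\min}\le16Nk^2/M$. In that independent model, (P1) and (P3) show that $d_p$ and $d_p'$ are conditionally independent given the anchor rows, with the same conditional mean $\mu_p$. Therefore

$$H:=\mathbb E\widehat H=\frac1M\sum_p\mathbb E\mu_p^2$$

is positive semidefinite. The $M$ terms of $\widehat H$ are independent and have coefficients $\lesssim1$. By Chebyshev's inequality,

$$\|\widehat H-H\|_F\lesssim M^{-1/2}.\tag{4.2}$$

By Step 1, this also holds in the coordinates $(\mathbf T,\mathbf S)$.

We index $\mathbf T^\circ$ by multi-indices $\mathbf r=(r_1,\dots,r_k)$, and call $\mathbf r$ *mixed* if its entries are not all equal.

**Lemma 4.1.** *(a) There is an $\mathbf S_0$ with $\|\mathbf S_0\|_F\lesssim1$ and $H(\boldsymbol\Pi,\mathbf S_0)=0$.*

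*(b) For all $\mathbf T,\mathbf S$ and all mixed $\mathbf r$, we have $|T^\circ_{\mathbf r\mathbf r}|\lesssim H(\mathbf T,\mathbf S)^{1/2}$.*

*Proof.* (a) For $\mathbf T=\boldsymbol\Pi$, the matrix $\mathbf T^\circ$ vanishes in all mixed rows and columns. Let $t_{rs}$ be its entry in row $(r,\dots,r)$ and column $(s,\dots,s)$. If a probe has $n_m$ anchors in mode $m$, then the first term of $\mu_p$ is

$$\sum_{r,s}t_{rs}\prod_{v\in V_0}\alpha_{vr}\alpha_{vs}^*\prod_m\big(\Gamma^{(m)}_{rs}\big)^{k-n_m}.$$

If $\mathbf S^\circ$ also vanishes in its mixed rows and columns, then the second term has the same form with exponents $l-n_m$. Give $\mathbf S_0^\circ$ the entries $t_{rs}\prod_m(\Gamma_{rs}^{(m)})^{k-l}$. It is Hermitian, its entries are bounded by $|t_{rs}|\lesssim1$, and $\mu_p=0$ for every $p$.

(b) Give the anchors in $e_j$ the color $r_j$. Let $h$ be the product over the anchors $v$ of $w_r(\boldsymbol\alpha_v)$, where $r$ is the color of $v$ and $w_r$ is the function of Lemma 2.2(b) for the mode of $v$. Then $\mathbb Eh^2\le\kappa^{2kN}$.

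Expand $\mathbb E[h\mu_p]$. An entry of $\mathbf S^\circ$ contributes only if the coloring is constant on every set $f_j\cap V_0$. By (P2), this is impossible for mixed $\mathbf r$. Since every $e_j$ contains an anchor, the only entry of $\mathbf T^\circ$ that contributes is $T^\circ_{\mathbf r\mathbf r}$. Its coefficient is a product of at most $kN$ diagonal entries of the $\boldsymbol\Gamma^{(m)}$, and so is $\gtrsim1$. The Cauchy–Schwarz inequality gives $|T^\circ_{\mathbf r\mathbf r}|^2\lesssim\mathbb E\mu_p^2$. Average over $p$. ∎

The lemma controls only diagonal entries. This cannot be avoided: for centered, uncorrelated factor entries, $H$ does not see most other entries. A positivity constraint supplies the missing information.

Let $\widehat H_+$ be obtained from $\widehat H$ by setting its negative eigenvalues to zero. This is the projection onto a convex cone that contains $H$, so $\widehat H_+$ still satisfies (4.2). Fix a power $\beta=Q^a$ that bounds $\|\mathbf S_0\|_F$, and solve

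$$\min\ \widehat H_+(\mathbf T,\mathbf S)\quad\text{subject to}\quad\mathbf 0\preceq\mathbf T\preceq\mathbf I,\quad\operatorname{tr}\mathbf T=R,\quad\|\mathbf S\|_F\le\beta\tag{4.3}$$

to additive accuracy $M^{-1/2}$. The problem is convex, and the projected gradient method takes time polynomial in $M$.

Since $(\boldsymbol\Pi,\mathbf S_0)$ is feasible, the computed pair satisfies $H(\mathbf T,\mathbf S)\lesssim M^{-1/2}$. Only the mixed columns of $(\mathbf I-\boldsymbol\Pi)\mathbf G^{\otimes k}$ are nonzero, and $\mathbf T^\circ\succeq\mathbf 0$. Hence Lemma 4.1(b) gives

$$\operatorname{tr}((\mathbf I-\boldsymbol\Pi)\mathbf T)\le\|\mathbf G\|^{2k}\sum_{\mathbf r\text{ mixed}}T^\circ_{\mathbf r\mathbf r}\lesssim M^{-1/4}.$$

The constraints imply $\operatorname{tr}\mathbf T^2\le R$, so

$$\|\mathbf T-\boldsymbol\Pi\|_F^2\le2R-2\operatorname{tr}(\boldsymbol\Pi\mathbf T)=2\operatorname{tr}((\mathbf I-\boldsymbol\Pi)\mathbf T)\lesssim M^{-1/4}.\tag{4.4}$$

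### 4.3. Step 3: From the subspace to an EVD

For $\mathbf Z\in\mathbb F^{R\times R}$, put

$$\mathcal K_{\mathbf T}(\mathbf Z)=(\mathbf I-\mathbf T)(\mathbf Z\otimes\mathbf I_{R^{k-1}})\mathbf T.$$

If $\mathbf Z=\mathbf G\mathbf Z^\circ\mathbf G^{-1}$, then

$$\|\mathcal K_{\boldsymbol\Pi}(\mathbf Z)\mathbf g_s^{\otimes k}\|=\operatorname{dist}\Big(\sum_{r\ne s}z^\circ_{rs}\,\mathbf g_r\otimes\mathbf g_s^{\otimes(k-1)},\,W\Big)\ge\|\mathbf G^{-1}\|^{-k}\Big(\sum_{r\ne s}|z^\circ_{rs}|^2\Big)^{1/2}.$$

So the kernel of $\mathcal K_{\boldsymbol\Pi}$ is $\mathcal A=\{\mathbf G\mathbf D\mathbf G^{-1}:\mathbf D\text{ diagonal}\}$, and its nonzero singular values are $\gtrsim1$. Let $\widehat{\mathcal A}$ be the right singular subspace of $\mathcal K_{\mathbf T}$ for its $R$ smallest singular values. By (4.4) and Wedin's theorem [22], the orthogonal projectors onto $\widehat{\mathcal A}$ and $\mathcal A$ differ by $\lesssim M^{-1/8}$.

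Draw a standard Gaussian matrix over $\mathbb F$. With the required probability, its norm is $\lesssim1$. Write its projection onto $\mathcal A$ as $\mathbf G\operatorname{diag}(z_1,\dots,z_R)\mathbf G^{-1}$. For $r\ne s$, the functional $z_r-z_s$ takes the value $1$ on an element of $\mathcal A$ of norm $\lesssim1$. It is therefore Gaussian with variance $\gtrsim1$. With the required probability, all gaps $|z_r-z_s|$ are $\gtrsim1$.

The projection of the same matrix onto $\widehat{\mathcal A}$ is computable. It equals $\mathbf G(\operatorname{diag}(z_r)+\mathbf E)\mathbf G^{-1}$ with $\|\mathbf E\|\lesssim M^{-1/8}$. By Gershgorin's theorem it has one simple eigenvalue near each $z_r$, which is real if $\mathbb F=\mathbb R$. If $\mathbf G\mathbf x$ is the corresponding eigenvector, then the eigenvalue equation gives $|x_s|\lesssim\|\mathbf E\|\|\mathbf x\|$ for $s\neq r$.

Thus, for each $r$, we obtain a unit vector $\widehat{\mathbf g}$ for which some multiple $\mathbf g_*=\lambda\mathbf g_r$ satisfies

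$$\widehat{\mathbf g}^H\mathbf g_*=1,\qquad\zeta:=\|\mathbf g_*-\widehat{\mathbf g}\|\lesssim M^{-1/8},\qquad1\le|\lambda|\lesssim1.\tag{4.5}$$

### 4.4. Step 4: From approximate to exact directions

The vector $(\log|\phi_{er}|)_e$ lies in $L(\Omega')$ for any set $\Omega'$ of positions on which it is finite. We first show that these relations determine $\mathbf g_r$ locally and stably.

Let $\Omega_r\subseteq\Omega_0$ consist of the positions all of whose indices $v$ satisfy $|\alpha_{vr}|\ge\tau$, with $\tau$ as in Lemma 2.2. For $\boldsymbol\xi=(\xi_s)_{s\ne r}\in\mathbb F^{R-1}$, put

$$f_{\boldsymbol\xi}(e)=\operatorname{Re}\sum_{s\ne r}\xi_s\frac{\phi_{es}}{\phi_{er}}.$$

**Lemma 4.2.** *With probability at least $1-1/(5Q)$, for all $r$ and $\boldsymbol\xi$,*

$$\operatorname{dist}\big(f_{\boldsymbol\xi}|_{\Omega_r},L(\Omega_r)\big)^2\gtrsim F_0\|\boldsymbol\xi\|^2.$$

*Proof.* The number $|\Omega_r|$ has mean at least $\theta^NF_0$. Its variance is at most $64NF_0^2/M$, by Lemma 2.4 applied to an indicator function. So we may assume that $|\Omega_r|\ge(\theta^N-1/(2Q))F_0$ for all $r$. By (3.1),

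$$\dim L(\Omega_r)\le\dim L(\Omega_0)\le(\theta^N-1/Q)F_0.$$

Hence the projector $\mathbf P$ onto $L(\Omega_r)^\perp$ has rank at least $F_0/(2Q)$.

Fix $r$, and condition on the set of indices $v$ with $|\alpha_{vr}|\ge\tau$. This fixes $\Omega_r$ and $\mathbf P$. The rows at these indices are still in random order, in a grid with sides at least $\theta I_{\min}$.

On this grid, $f_{\boldsymbol\xi}$ is a linear combination of outer products of the functions in Lemma 2.2(c). Its coefficient vector has squared norm at least $\|\boldsymbol\xi\|^2/2$. After centering in every variable, the Gram matrix of these products is the Hadamard product of the $N$ covariance matrices. Thus, in Lemma 2.4,

$$\sigma^2\ge\tfrac12(4\kappa^2)^{-N}\|\boldsymbol\xi\|^2.$$

The quadratic form $\boldsymbol\xi\mapsto\|\mathbf Pf_{\boldsymbol\xi}\|^2$ therefore has expectation at least

$$\sigma^2F_0\Big(\frac1{2Q}-\frac N{\theta I_{\min}}\Big)\gtrsim F_0\|\boldsymbol\xi\|^2.$$

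We also have $|f_{\boldsymbol\xi}|\lesssim\|\boldsymbol\xi\|$. By the variance bound, polarization and a union bound over $r$, the coefficients of these forms deviate from their expectations by $\lesssim F_0M^{-1/2}$. This proves the lemma. ∎

Given $\widehat{\mathbf g}$ as in (4.5), compute

$$\Omega'=\{e\in\Omega_0:|\widehat{\mathbf g}^T\mathbf y_e|\ge\tau^N/2\}.$$

On $\Omega_r$ we have $|\mathbf g_*^T\mathbf y_e|\ge\tau^N$, so $\Omega_r\subseteq\Omega'$. Let $\mathbf P'$ project onto $L(\Omega')^\perp$. On the set $\widehat{\mathbf g}^H\mathbf g=1$, viewed as a real affine space, define

$$\Psi(\mathbf g)=F_0^{-1/2}\,\mathbf P'\big(\log|\mathbf g^T\mathbf y_e|\big)_{e\in\Omega'}.\tag{4.6}$$

Within distance $2\zeta$ of $\widehat{\mathbf g}$, all the moduli in (4.6) are at least $\tau^N/4$. So the Jacobian $\mathbf J$ of $\Psi$ has Lipschitz constant $\lesssim1$ there. Moreover, $\Psi(\mathbf g_*)=\mathbf 0$ exactly.

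Take a direction $\mathbf h=\sum_s\xi_s\mathbf g_s$ orthogonal to $\widehat{\mathbf g}$, and let $\boldsymbol\xi=(\xi_s)_{s\ne r}$. Since $|\mathbf h^H\mathbf g_*|\le\zeta\|\mathbf h\|$ and $\|\mathbf g_*\|\ge1$, the distance from $\mathbf h$ to $\mathbb F\mathbf g_r$ is at least $\|\mathbf h\|/2$. Hence $\|\boldsymbol\xi\|\gtrsim\|\mathbf h\|$. The projector $\mathbf P'$ annihilates constants, so

$$\mathbf J(\mathbf g_*)\mathbf h=F_0^{-1/2}\,\mathbf P'f_{\boldsymbol\xi/\lambda}.$$

The distance of a vector to $L(\Omega')$ is at least the distance of its restriction to $L(\Omega_r)$. Lemma 4.2 thus gives $\|\mathbf J(\mathbf g_*)\mathbf h\|\gtrsim\|\mathbf h\|$. This comparison is deterministic, so the dependence of $\Omega'$ on the data does no harm. By the Lipschitz bound, the same estimate holds for $\mathbf J(\mathbf g)$ whenever $\|\mathbf g-\mathbf g_*\|\le\zeta$.

For such $\mathbf g$, the Gauss–Newton update $\mathbf g^+=\mathbf g-\mathbf J(\mathbf g)^\dagger\Psi(\mathbf g)$ satisfies

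$$\|\mathbf g^+-\mathbf g_*\|=\big\|\mathbf J(\mathbf g)^\dagger\big(\mathbf J(\mathbf g)(\mathbf g-\mathbf g_*)-\Psi(\mathbf g)+\Psi(\mathbf g_*)\big)\big\|\lesssim\|\mathbf g-\mathbf g_*\|^2.$$

For large $c$, the iterates started at $\widehat{\mathbf g}$ therefore stay in this ball and converge quadratically to $\mathbf g_*$. Doing this for all $R$ eigenvectors gives $\mathbf G$ up to column order and scaling, and (4.1) gives $\mathbf C$ and $\boldsymbol\Phi$. This proves Proposition 3.2. ∎

### 4.5. Exact variant for many paths with common ends

*Proof of Proposition 3.3.* The first edges of the paths supply $M\ge R$ rows of $\boldsymbol\Phi$ of the form $\boldsymbol\alpha_u*\boldsymbol\alpha_{v_1}$ with distinct $v_1$. So $\boldsymbol\Phi$ generically has rank $R$, and (4.1) holds with $\Omega_0=\Omega$.

Let $e_1,\dots,e_k$ be the odd-numbered edges of a path and $f_1,\dots,f_l$ the even-numbered ones, where $k=\lceil\ell/2\rceil$ and $l=\lfloor\ell/2\rfloor$. Solve the $M$ linear equations

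$$\mathbf w^T(\mathbf y_{e_1}\otimes\cdots\otimes\mathbf y_{e_k})=\mathbf z^T(\mathbf y_{f_1}\otimes\cdots\otimes\mathbf y_{f_l}),\tag{4.7}$$

one for each path. Write $\mathbf w=\mathbf G^{\otimes k}\mathbf w^\circ$ and $\mathbf z=\mathbf G^{\otimes l}\mathbf z^\circ$, and fix $\boldsymbol\alpha_u,\boldsymbol\alpha_v$ without zero entries. The equations say that one polynomial in $\ell-1$ rows vanishes at the interior rows of each path. These polynomials form a space of dimension at most $2R^k\le M$, and the paths have disjoint interiors. For generic rows, the polynomial must therefore vanish identically.

A monomial corresponds to a coloring of the interior vertices by $1,\dots,R$. The entries of $\mathbf w^\circ$ correspond bijectively to the colorings that are constant along each odd edge. Those of $\mathbf z^\circ$ correspond to the colorings that are constant along each even edge. Only the constant colorings occur on both sides. So all mixed entries vanish, and the remaining entries of $\mathbf w^\circ$ and $\mathbf z^\circ$ determine each other.

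If $\ell\ge3$, then $k\ge2$ and the components $\mathbf w$ of the solutions form exactly $W$. Step 3 with $\mathbf T=\boldsymbol\Pi$ gives the directions of the $\mathbf g_r$ with probability one. If $\ell=2$, the solutions form the graph of the map $\mathbf G\operatorname{diag}(\alpha_{ur}/\alpha_{vr})\mathbf G^{-1}$. Its eigenvalues are generically distinct, so its EVD gives these directions. There are finitely many systems of paths, so one exceptional algebraic set serves for all of them. ∎

*Remark.* For $\ell=3$ the argument also proves that $\mathbf C$ is unique. Indeed, if $(\mathbf g^T\mathbf y_e)_e$ is the restriction of a rank-1 matrix, then $\mathbf w=\mathbf g\otimes\mathbf g$ solves (4.7) with $\mathbf z$ a multiple of $\mathbf g$. Hence $\mathbf g$ is a multiple of some $\mathbf g_r$. The union of the paths has no four-cycle. The condition on $2\times2$ minors, stated as necessary and sufficient in Proposition 3.2 of the report version of [21], is therefore only sufficient.

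### 4.6. Summary and discussion

**Algorithm 1.** CPD from a sparse fiber pattern.

*Input:* the pattern $\Omega$ and its fibers.

1. Find $\Omega_0$ and $M$ probes, or $M$ paths, by Lemma 3.4. For random fibers, rename the indices and find stars as in the proof of Theorem 3.7.
2. Compute $\mathbf V$ and the vectors $\mathbf y_e$ as in Section 4.1.
3. If paths were found, obtain $\mathbf G$ from (4.7) and go to step 7.
4. Solve the convex program (4.3).
5. Compute the eigenvectors of a random element of $\widehat{\mathcal A}$.
6. Refine each eigenvector by Gauss–Newton iterations on (4.6).
7. Obtain $\mathbf C$ and $\boldsymbol\Phi$ from (4.1), and complete each column of $\boldsymbol\Phi$ by (2.2).

*Output:* $\mathbf A^{(1)},\dots,\mathbf A^{(N)},\mathbf C$.

The rank enters only through the number $M$ of probes or paths and the required accuracy of the starting point. This explains why it appears in the lower bound on the dimensions and not in the number of fibers.

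Our theorems assert that the generating factors are recovered. For $N=2$, generic factors and a connected pattern with $F\ge I+J+R-1$, the absence of other decompositions with $R$ terms is a separate fact. It follows from the trisecant lemma [4, 5], which gives no algorithm and is not used above.

The restrictions should be kept in mind. The exponents $c$ have not been optimized, and we make no claim about performance at moderate sizes. The data are exact. Condition (2.3) is stronger than full column rank or a condition on Kruskal ranks [15]; for instance, it excludes factor matrices whose entries all have the same modulus. Finally, Theorem 3.5 does not cover a pattern that is chosen with knowledge of the factors.

## 5. Conclusion

We have shown that fiber sampled CPD does not depend on fully observed subtensors. Suppose that $\mathbf C$ has full column rank, that $\mathbf A$ and $\mathbf B$ are generic and regular with rows in random order, and that $I$ and $J$ are polynomially large in the rank and the regularity parameter. Then any connected pattern with $1+\varepsilon$ times $I+J$ fibers gives the CPD in polynomial time, with high probability. For regular low-rank tensors of any fixed order with nonzero factor entries, uniformly random fibers have the same threshold as in rank one. It remains open whether generic factors alone suffice for an efficient algorithm at this number of fibers, and what can be computed when $K<R$.
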